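# Nonstochastic Bandits with Infinitely Many Unimodal Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonstochastic bandits with $K$ actions, horizon $T$, and a countable sequence of experts, of which $M$ can be queried per round. In general, not knowing the index $i^*$ of the best expert costs a polynomial factor in the regret. We show that this cost disappears under a structure proposed by Meng, Sarkar, and Dahleh, provided that it holds on short epochs. In this structure, the reward in each epoch is unimodal in the index and the peak never moves backward. Let $K'=\min\{K,M\}$. For epochs of length at most $\sqrt{K'T}$, we construct a learner whose regret is $\tilde{\mathcal O}\big(\sqrt{K'T(1+i/M)}\big)$ against every expert $i$ simultaneously, with high probability. With the query budget of Meng et al., this replaces their bound $\tilde{\mathcal O}(Ki^*+\sqrt{KT})$ by $\tilde{\mathcal O}(K\sqrt{i^*}+\sqrt{KT})$, and the exponent $1/2$ is optimal. A matching lower bound characterizes the attainable regret profiles up to polylog factors. Unimodality, the monotone peak, and short epochs are each necessary. In particular, for the doubling epochs of Meng et al., the exponent cannot be smaller than $2/3$.

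## I. INTRODUCTION

In the nonstochastic bandit problem with expert advice [1], a learner repeatedly chooses one of $K$ actions and sees only the reward of that action. The goal is to earn nearly as much over $T$ rounds as the best of $N$ experts. If all advice is visible, regret $\tilde{\mathcal O}(\sqrt{KT})$ is attainable with high probability [2]. If only $M\le N$ experts can be queried per round [3], the minimax regret is $\tilde\Theta(\sqrt{K'TN/M})$, where $K'=\min\{K,M\}$ [4].

Now let the experts form an infinite sequence. A learner who knew the order of magnitude of the best index $i^*$ could truncate the sequence and obtain regret
$$\tilde{\mathcal O}\Big(\sqrt{K'T(1+i^*/M)}\Big).\tag{1}$$
Without that knowledge, (1) is unattainable. Already for ordinary bandits, regret $\sqrt T$ against the first arm forces regret of order $\min\{T,N\sqrt T\}$ against one of the next $N$ arms, rather than $\sqrt{NT}$ [5].

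Meng, Sarkar, and Dahleh [7] studied the infinite problem. Their algorithm BEES queries up to about $(T/K)^\alpha$ experts per round, for an integer $\alpha\ge1$, and has regret $\tilde{\mathcal O}(K(i^*)^{1/\alpha}+\sqrt{KT})$. They also modeled experts that are ordered by complexity. In their model, the total reward in each epoch is weakly unimodal in the index, and the peak is nondecreasing from one epoch to the next. Their algorithm for this case, BEES.LB, does better in simulations but has the same proved bound. They left a proof of acceleration to future work.

We ask how much this structure is worth to an optimal learner. It may seem to be worth nothing, since a single good expert hidden among equal ones is weakly unimodal. We show that it is worth as much as knowing the magnitude of $i^*$.

*Our Contributions:* We construct an algorithm called **R**amp **A**nd **S**pike **P**lay (RASP). If the epochs have length at most $\sqrt{K'T}$, RASP attains (1) without knowing $i^*$ (Theorem 1). The guarantee holds with high probability, against all experts, and on every run of consecutive epochs. The number and size of the peak's moves are unrestricted. With the query budget of BEES, the regret is $\tilde{\mathcal O}(K(i^*)^{1/(\alpha+1)}+\sqrt{KT})$ (Corollary 1).

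We then prove that no learner does better. Up to polylog factors, regret bounds $b_i\ge\sqrt{K'T}$ against the individual experts are simultaneously attainable if and only if
$$\sum_{i:\,b_i<T}\frac{K'T}{b_i^2}\le M\tag{2}$$
(Theorem 2 and Corollary 2). Each expert thus uses a share of a common budget, and protecting one expert does not make the others more expensive.

Finally, we show that (1) fails if either unimodality or monotonicity is dropped, and that $\sqrt{K'T}$ is the largest epoch length for which our guarantee is possible, up to polylog factors (Theorem 3 and Corollary 3). In particular, our upper bound does not extend to the doubling epochs of [7]. For those epochs, the exponent of $i^*$ is at least $2/(2\alpha+1)$ for every learner.

*Related Work:* Lattimore [5] determined the attainable profiles for unstructured bandits. His condition involves $\sum_{i\ne1}T/(b_1b_i)$, where $b_1$ is the smallest bound, in place of $\sum_i T/b_i^2$. Marinov and Zimmert [6] proved a similar obstruction for nested policy classes. Our hard instances combine the safe action used in these works with the random advice of Kale [4]. Adaptation to an unknown number of switches is studied in [13], and ordered experts with two-point feedback in [12].

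The unimodal bandits of [8], [9] are stochastic, and their guarantees rely on gaps or slopes. We assume neither. To our knowledge, attaining (1) is new even for stochastic rewards with a fixed peak and $M=1$.

The closest techniques come from one-dimensional bandit convex optimization [10], [11]. Our ramps resemble the kernel of Bubeck, Lee, and Eldan [11], which explores between a candidate optimum and the current mean. Under convexity, such exploration reveals the candidate's advantage. Under unimodality it may reveal nothing, so we add a separate bet on the candidate and let other candidates' ramps supply its samples. We also borrow optimistic estimates [1], [2], grouping and rounding of advice [4], expert-dependent learning rates [14], fixed share [15], and a variance bound for overlapping advice [16].

*Outline:* Section II gives the model. Section III describes RASP and its properties. Section IV proves the regret upper bound, Section V proves the lower bounds, and Section VI lists what remains open.

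## II. PROBLEM FORMULATION

Let $\mathbb Z_+$ be the positive integers and $[N]=\{1,\dots,N\}$. Fix $K\ge2$, $T\ge2$, and $M\ge1$, and let $K'=\min\{K,M\}$.

Round $t\in[T]$ has a reward vector $r(t)\in[0,1]^K$. Each expert $i\in\mathbb Z_+$ gives advice $\xi^i(t)$, a probability vector over the actions. Before the game, the adversary fixes a joint distribution of rewards and advice for each round. The rounds are drawn independently. We call an instance *noiseless* if these distributions are point masses, which is the setting of [7].

In each round, the learner names a set $Q_t$ of at most $M$ experts and sees their advice. It then takes an action $a(t)$ and observes $r_{a(t)}(t)$. For an interval $\mathcal T\subseteq[T]$, define
$$y_i(t)=\mathbb E\sum_a\xi^i_a(t)r_a(t),\qquad R_i(\mathcal T)=\sum_{t\in\mathcal T}y_i(t),$$
$$\mathrm{Regret}_i(\mathcal T)=R_i(\mathcal T)-\sum_{t\in\mathcal T}r_{a(t)}(t).$$
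The best expert $i^*$ is the smallest maximizer of $R_i([T])$.

The horizon is partitioned into known consecutive *epochs* $\mathcal T_1,\dots,\mathcal T_L$, each of length at most $B$. A *run* is a union of consecutive epochs. The following is Assumption 2 of [7], stated for a general partition and with arbitrary tie-breaking.

**Assumption 1.** There are *peaks* $m_1\le\dots\le m_L$ such that, for each $l$, the map $i\mapsto R_i(\mathcal T_l)$ is nondecreasing for $i\le m_l$ and nonincreasing for $i\ge m_l$.

For an error rate $\delta\in(0,1]$, let $\Gamma=\ln(MT/\delta)$. Let $H=\lceil\log_2T\rceil+1$. The letter $C$ denotes an absolute constant that may change between occurrences. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in $K$, $M$, $T$, $1/\delta$, and the expert's index. We treat $\alpha$ as a constant.

## III. EXPLORATION ALONG RAMPS

Section III-A defines RASP. Section III-B bounds its regret against an expert that stays close to the peak.

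### A. The Algorithm

RASP takes a prior $\pi$ on $\mathbb Z_+$ with positive entries. Cut $[0,1)$ into consecutive half-open intervals of lengths $\pi_1,\pi_2,\dots$, and say that expert $i$ *owns* the $i$th interval.

An *agent* is a pair $u=(k_u,x_u)$, with a level $k_u\in\{0,\dots,H-1\}$ and a position $x_u\in[0,1)$ that is a multiple of $2^{-k_u}/M$. It follows the expert that owns $x_u$, and we write $y_u(t)$ for that expert's mean reward. The set $\mathcal U$ of agents has fewer than $4MT$ elements.

A *cell* of level $k$ is an interval $[s2^{-k},(s+1)2^{-k})\subseteq[0,1)$ with $s$ an integer. We identify it with the $M$ agents of level $k$ inside it. Let $J_u$ be the cell of agent $u$.

Each agent represents the guess that the peak is near its position, and it makes two bets. The *spike* is a small bet that its own expert beats the learner. The *ramp* moves probability from the currently favored experts to the cells lying between them and the agent. The agent is charged for any reward lost in this move. If its guess is right, unimodality ensures that nothing is lost.

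For agents $c$ and $u$, let $\mathcal R(c,u)$ be the set of cells of level $k_u$ that lie strictly between $J_u$ and the level-$k_u$ cell containing $x_c$, excluding any cell adjacent to $J_u$. Set
$$G=\max\{B,\sqrt{HK'T}\},\quad \eta=\frac1{30G},\quad\gamma=4\eta,\quad \lambda_u=\min\Big\{1,\frac{G}{\sqrt{HK'T2^{k_u}}}\Big\}.$$

Each epoch starts with a probability vector $q$ on $\mathcal U$. The following quantities are computed from $q$ and stay fixed during the epoch. Let
$$\bar\lambda=\sum_uq_u\lambda_u,\qquad \ell(c)=q_c\lambda_c/\bar\lambda.$$
Let $\nu_J$ be $q$ conditioned on the cell $J$, and let $\mathbf e_c$ be the point mass at $c$. The ramp of $u$ adds the measure $D_u^+$ and removes the measure $D_u^-$, where
$$D_u^+=2^{-k_u}\sum_c\ell(c)\sum_{J\in\mathcal R(c,u)}\nu_J,\qquad D_u^-=2^{-k_u}\sum_c\ell(c)\,|\mathcal R(c,u)|\,\mathbf e_c.\tag{3}$$
These measures have the same mass, which is at most $1$. Moreover, $D_u^-\le\ell$.

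Within the epoch, RASP maintains weights $w$, initially equal to $q$. In round $t$, it draws an agent $c_t$ from
$$p=\frac1\Lambda\sum_uw_u\Big[\lambda_u\mathbf e_u+\frac{\bar\lambda}8(D_u^+-D_u^-)\Big],\qquad\Lambda=\sum_uw_u\lambda_u.\tag{4}$$
It queries the experts of the cell $J_{c_t}$ and samples one action for each agent in that cell from the corresponding advice. It plays the action of $c_t$ and receives a reward, which we abbreviate to $r$.

For the analysis, imagine that an action is sampled for every agent. Let $S_u$ be the set of agents in $J_u$ whose action equals that of $u$. These sets split each cell into at most $K'$ classes. Define the optimistic estimates
$$\hat y_u=\begin{cases}1,&p(J_u)<\gamma\lambda_u,\\ \mathbf 1\{c_t\in J_u\}/p(J_u),&p(S_u)<\gamma\lambda_u\le p(J_u),\\ r\,\mathbf 1\{c_t\in S_u\}/p(S_u),&\gamma\lambda_u\le p(S_u),\end{cases}$$
$$\hat d_u=\sum_{c:\,p(c)<\gamma D_u^+(c)}D_u^+(c)\;+\;\frac{rD_u^+(c_t)}{p(c_t)}\,\mathbf 1\{p(c_t)\ge\gamma D_u^+(c_t)\}.$$
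If $J_u$ is not queried, the last two cases of $\hat y_u$ both give $0$. Hence the learner can compute every estimate. The estimated gain of agent $u$ is
$$\hat g_u=\lambda_u(\hat y_u-r)+\frac{\bar\lambda}8\Big(\hat d_u-\frac{rD_u^-(c_t)}{p(c_t)}\Big).\tag{5}$$

**Algorithm 1: RASP**

*Input:* the prior $\pi$, the budget $M$, and the epochs.

1. Let $q$ be uniform on $\mathcal U$.
2. For each epoch $l=1,\dots,L$:
   - Compute (3) and set $w\leftarrow q$.
   - For each $t\in\mathcal T_l$, draw $c_t$ from (4), query its cell, and play its action. Then set $w_u\leftarrow w_u/(1-\eta\hat g_u)$ for all $u$.
   - Set $Z_l\leftarrow\sum_uw_u$ and $q_u\leftarrow(1-1/T)\,w_u/Z_l+1/(T|\mathcal U|)$ for all $u$.

### B. Properties

Let $\mathbb E_t$ denote expectation given the history before round $t$. Let $\bar y(t)=\sum_up(u)y_u(t)$ be the learner's conditional mean reward. The quantity estimated by (5) is
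$$g_u(t)=\lambda_u\big(y_u(t)-\bar y(t)\big)+\frac{\bar\lambda}8\sum_c\big(D_u^+(c)-D_u^-(c)\big)y_c(t).$$
The distribution (4) is chosen so that the bets cancel:
$$\sum_uw_ug_u(t)=0.\tag{6}$$

Lemma 1 shows that the algorithm is well defined. It is the reason for requiring $\eta B\le1/30$.

Lemma 2 is the main estimate. A cell $J$ is sampled by the ramps of the agents beyond it, whose average total weight is
$$V_J=\sum_{c,u}\ell(c)\,q_u\,\mathbf 1\{J\in\mathcal R(c,u)\}.$$
The spikes in $J$ contribute variance proportional to $q(J)/(q(J)+V_J)$. Although level $k$ has $2^k$ cells, these ratios add up to only a logarithm.

Lemma 3 deduces that the total weight grows slowly, so no agent can gain much. Lemma 4 shows that an agent near the peak does not lose on its ramp. Its spike therefore cannot gain much, which is Proposition 1. The proofs are in the appendix.

Let $z_l$ be the left endpoint of the interval owned by $m_l$. Agent $u$ is *near the peak* in epoch $l$ if $|x_u-z_l|\le2^{-k_u}$.

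**Lemma 1.** *In every round, $w_u\ge q_u/2$ for all $u$, $\sum_uw_u\le2$, and $\Lambda\le2\bar\lambda$. Moreover, $\eta\hat g_u\le1/2$, and $p$ is a probability vector with*
$$p(c)\ \ge\ \frac{w_c\lambda_c}{4\bar\lambda}+\frac1{16}\sum_uw_uD_u^+(c)\ \ge\ \frac{\ell(c)}8+\frac1{32}\sum_uq_uD_u^+(c).\tag{7}$$

**Lemma 2.** *In every epoch, the sum over the cells of all levels satisfies*
$$\sum_J\frac{q(J)}{q(J)+V_J}\le CH\Gamma.$$

**Lemma 3.** *For all $u$ and $t$, we have $\mathbb E_t\hat g_u\ge g_u(t)$. Given the history before epoch $l$, the expectation of $Z_l$ is at most $1+C\Gamma|\mathcal T_l|/T$.*

**Lemma 4.** *Under Assumption 1, if $u$ is near the peak in epoch $l$, then*
$$\sum_{t\in\mathcal T_l}g_u(t)\ge\lambda_u\sum_{t\in\mathcal T_l}\big(y_u(t)-\bar y(t)\big).$$

**Proposition 1.** *Under Assumption 1, with probability at least $1-\delta$, the following hold for every run $\mathcal T$.*

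*(i) If $u$ is near the peak in all epochs of $\mathcal T$, then*
$$\sum_{t\in\mathcal T}\big(y_u(t)-\bar y(t)\big)\le C\Gamma\max\{B,\sqrt{HK'T2^{k_u}}\}.$$

*(ii) $\sum_{t\in\mathcal T}\big(\bar y(t)-r_{a(t)}(t)\big)\le C\sqrt{T\Gamma}$.*

## IV. SELECTION AMONG UNIMODAL EXPERTS

We now bound the regret against an arbitrary expert, which may be far from the peak in most epochs. In each epoch, we replace it by an agent that is near the peak and lies between the peak and the expert. Unimodality makes this agent at least as good as the expert. Because the peak is monotone, at most two agents per level are needed.

Corollary 1 specializes the bound to a prior that decays with the index, and then to the number of experts that BEES queries in its last epoch. With that budget, the bound is sublinear for indices up to about $(T/K)^{\alpha+1}$. By comparison, BEES.LB never queries an index larger than twice its final budget.

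**Theorem 1.** *Under Assumption 1, for any $\delta\in(0,1]$, with probability at least $1-\delta$, RASP satisfies*
$$\mathrm{Regret}_i(\mathcal T)\le C\Gamma\left(HB+\sqrt{HK'T\Big(1+\frac1{M\pi_i}\Big)}\right)$$
*for all experts $i\in\mathbb Z_+$ and all runs $\mathcal T$.*

**Corollary 1.** *Under Assumption 1, let $B\le\sqrt{K'T}$ and $\pi_i\propto1/(i\ln^2(i+1))$. With probability at least $1-\delta$, for all $i$ and all runs $\mathcal T$,*
$$\mathrm{Regret}_i(\mathcal T)=\tilde{\mathcal O}\Big(\sqrt{K'T(1+i/M)}\Big).\tag{8}$$
*If also $M=\tilde\Theta((T/K)^\alpha)$ with $\alpha\ge1$, then*
$$\mathrm{Regret}_{i^*}([T])=\tilde{\mathcal O}\big(K(i^*)^{1/(\alpha+1)}+\sqrt{KT}\big).$$

*Proof of Theorem 1.* Work on the event of Proposition 1, and fix $i$ and $\mathcal T$. Let $k^*\ge0$ be the smallest integer with $2^{-k^*}/M\le\pi_i$. If $k^*\ge H$, then $1/(M\pi_i)>T$ and the claimed bound exceeds $T$. Otherwise, expert $i$ owns the position $x^*$ of some agent of level $k^*$.

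For epoch $l$, let $I_l$ be the closed interval with endpoints $z_l$ and $x^*$. Let $k(l)\le k^*$ be the smallest level that has an agent in $I_l$. Among those agents, let $u_l$ be the one closest to $x^*$. Its expert lies between $m_l$ and $i$, so
$$\sum_{t\in\mathcal T_l}y_{u_l}(t)\ge R_i(\mathcal T_l).\tag{9}$$

We claim that $u_l$ is near the peak in epoch $l$. This is immediate if $k(l)=0$. Otherwise, $I_l$ lies in one gap of the grid of level $k(l)-1$, counting the last gap that ends at $1$. The position of $u_l$ is the midpoint of this gap, so $|x_{u_l}-z_l|\le2^{-k(l)}/M$.

As long as $z_l\le x^*$, the intervals $I_l$ shrink with $l$. Thus $k(l)$ is nondecreasing, and it determines $u_l$. Once $z_l>x^*$, the intervals grow. Thus $k(l)$ is nonincreasing, and it again determines $u_l$. It follows that $\mathcal T$ splits into runs on which $u_l$ is constant, with at most two runs for each level $k\le k^*$.

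Apply Proposition 1(i) to each of these runs, and use (9) and Proposition 1(ii). This gives
$$\mathrm{Regret}_i(\mathcal T)\le C\sqrt{T\Gamma}+2C\Gamma\sum_{k=0}^{k^*}\Big(B+\sqrt{HK'T2^k}\Big).$$
The theorem follows from $k^*<H$ and $2^{k^*}\le\max\{1,2/(M\pi_i)\}$. ∎

*Proof of Corollary 1.* Substituting the prior gives (8). Let $\tau=T/K$. Since the regret is also at most $T$, it is
$$\tilde{\mathcal O}\Big(\sqrt{KT}+K\min\big\{\tau,\sqrt{i\tau^{1-\alpha}}\big\}\Big).$$
If $\tau\le i^{1/(\alpha+1)}$, the first term of the minimum is at most $i^{1/(\alpha+1)}$. Otherwise the second term is, because $\alpha\ge1$. ∎

## V. LOWER BOUNDS

Both theorems of this section use one family of distributions. Expert $1$ always recommends action $1$. Every other expert $j$ recommends an independent uniform action $A_j(t)$. Under $\mathcal D(\epsilon,i,\Delta)$, where $i\ge2$, the rewards are independent Bernoulli variables given the advice. Action $1$ has mean $1/2+\epsilon$, and each action $a\ne1$ has mean
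$$\frac12+\Delta\Big(\mathbf 1\{a=A_i(t)\}-\frac1K\Big).$$
We write $\mathcal D(\epsilon)$ when $\Delta=0$. The experts' mean rewards are
$$y_1=\frac12+\epsilon,\qquad y_j=\frac12+\frac\epsilon K+\Delta\Big(1-\frac1K\Big)^2\mathbf 1\{j=i\}\quad(j\ge2).\tag{10}$$

Fix a learner and an interval $I$ of $n$ rounds. Let $\mathbb E_0$ and $\mathbb E_i$ refer to instances that agree before $I$ and use $\mathcal D(\epsilon)$ and $\mathcal D(\epsilon,i,\Delta)$, respectively, during $I$. Let $Y$ count the rounds of $I$ with $a(t)\ne1$. We measure the exploration of expert $i$ by
$$X_i=\sum_{t\in I}\mathbf 1\{i\in Q_t,\ a(t)\ne1\}\Big(\mathbf 1\{a(t)=A_i(t)\}+\frac1K\Big).$$
Finally, let
$$f=\min\{M,\ 6M/K+\log_2(KMT)\},$$
so that $1\le f=\tilde{\mathcal O}(M/K')$.

Lemma 5 says that a round explores about $f$ experts at most, and that an expert who is explored too little causes regret. Its proof adapts that of [4] and is in the appendix.

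**Lemma 5.** *Let $0\le16\epsilon\le\Delta\le1/4$ with $\Delta>0$.*

*(i) $\sum_{i\ge2}\mathbb E_0X_i\le2f\,\mathbb E_0Y+1$.*

*(ii) If $\mathbb E_0X_i\le\min\{n,\Delta^{-2}\}/1000$, then $\mathbb E_i\mathrm{Regret}_i(I)\ge\Delta n/8$.*

### A. Attainable Regret Profiles

**Theorem 2.** *Fix any epochs and numbers $b_i\ge\sqrt T$. Suppose that a learner satisfies $\mathbb E\,\mathrm{Regret}_i([T])\le b_i$ for all $i$ whenever Assumption 1 holds. Then*
$$\sum_{i:\,b_i\le T/36}\frac T{b_i^2}\le Cf.$$
*If $M=1$, it suffices that the guarantee holds on noiseless instances.*

**Corollary 2.** *Let $B\le\sqrt{K'T}$ and $b_i\ge\sqrt{K'T}$ for all $i$. If (2) holds, then under Assumption 1, RASP attains regret $\tilde{\mathcal O}(b_i)$ against every $i$, with high probability and in expectation. Conversely, if some learner attains expected regret at most $b_i$ against every $i$, then (2) holds after multiplying all $b_i$ by a common polylog factor.*

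*Proof of Theorem 2.* Take $I=[T]$ and $\epsilon=0$. For each $i\ge2$ with $b_i\le T/36$, take $\Delta=9b_i/T$. By (10), the resulting instance satisfies Assumption 1 with the fixed peak $i$. We have $\Delta T/8>b_i$ and $\Delta^{-2}\le T$. Lemma 5(ii) therefore forces
$$\mathbb E_0X_i>\frac{T^2}{81000\,b_i^2}.$$
By Lemma 5(i), these quantities sum to at most $3fT$. The term $i=1$ adds at most $1$ to the sum in the theorem.

For $M=1$, use the following instance instead. One of actions $1$ and $2$, chosen uniformly, pays $1$, and all other actions pay $0$. Experts recommend only these two actions. The experts other than $i$ all give the same recommendation, which is correct with probability $1/2$. Expert $i$ is correct whenever they are, and with probability $1/2+\Delta$ overall. Correctness is independent of which action pays.

Every realization is a noiseless instance with peak $i$. Let $X_i$ now count the queries of $i$, so that $\sum_iX_i\le T$. Only these rounds distinguish the instance from the one with $\Delta=0$, and they shift the mean reward by at most $\Delta$. The proof of Lemma 5(ii) thus applies with $X_i'=X_i$, and we conclude as before by averaging over realizations. ∎

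*Proof of Corollary 2.* If (2) holds, choose a positive prior with $\pi_i\ge K'T/(2Mb_i^2)$ whenever $b_i<T$, and apply Theorem 1. Taking $\delta=1/T$ gives the bound in expectation. For the converse, apply Theorem 2 and use the factor $\max\{36,\sqrt{CK'f/M}\}$. ∎

### B. Weaker Structures

We next weaken Assumption 1 in three ways: we drop unimodality, drop monotonicity, or lengthen the epochs. In each case, the trade-off of [5] returns.

**Theorem 3.** *Let $N\ge3000f$ be an integer and $d=N/f$. Consider one of the classes below. Suppose that a learner has $\mathbb E\,\mathrm{Regret}_1([T])\le b$, with $b>0$, on every instance of the class with $i^*=1$. Then there are an expert $i\le N+1$ and an instance of the class with the stated regret.*

*(i) If all rounds have the same distribution but unimodality is not required, then $\mathbb E\,\mathrm{Regret}_i([T])=\Omega(\min\{T,dT/b\})$.*

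*(ii) If every round is unimodal but the peak may move backward, then the same bound holds.*

*(iii) If the instances are noiseless and satisfy Assumption 1, and the last epoch has length $B\ge2$, then $\mathbb E\,\mathrm{Regret}_i([T])=\Omega(\min\{B,dB/b\})$. Moreover, $i$ maximizes the total reward.*

*(iv) If the instances satisfy Assumption 1 and all epochs have length $B\ge2$, then $\mathbb E\,\mathrm{Regret}_i(\mathcal T_l)=\Omega(\min\{B,dT/b\})$ for some $l$.*

**Corollary 3.**

*(a) Let $K=2$ and $M=\tilde\Theta(T^\alpha)$. Suppose that the expected regret against $i^*$ is $\tilde{\mathcal O}((i^*)^\beta+\sqrt T)$ on all noiseless instances satisfying Assumption 1. Then $\beta\ge1/(\alpha+1)$, whatever the epochs. For the doubling epochs of [7], $\beta\ge2/(2\alpha+1)$.*

*(b) Suppose that all epochs have length $B$, and that some learner satisfies (8) in expectation for all experts and runs under Assumption 1. Then $B=\tilde{\mathcal O}(\sqrt{K'T})$.*

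*Proof of Theorem 3.* We begin with a step common to all parts. Given $b'>0$, set
$$\Delta=16\epsilon=10^{-5}\min\{1,d/b'\},$$
and suppose that $\mathbb E_0\mathrm{Regret}_1(I)\le b'$. This regret equals $\epsilon\,\mathbb E_0Y$, so
$$\mathbb E_0Y\le\min\{n,\ 1.6\cdot10^{-4}d\Delta^{-2}\}.$$
By Lemma 5(i), some $i\in\{2,\dots,N+1\}$ has
$$\mathbb E_0X_i\le\frac{2\,\mathbb E_0Y}d+\frac1N\le\frac{\min\{n,\Delta^{-2}\}}{1000}.$$
Lemma 5(ii) then gives
$$\mathbb E_i\mathrm{Regret}_i(I)=\Omega(\min\{n,dn/b'\}).\tag{11}$$

(i) Take $I=[T]$ and $b'=b$.

(ii) Use the same $I$ and $b'$. The distribution $\mathcal D(\epsilon)$ is unimodal with peak $1$. In place of $\mathcal D(\epsilon,i,\Delta)$, assign to each round either $\mathcal D(2\epsilon)$ or $\mathcal D(0,i,2\Delta)$ by a hidden fair coin. By (10), both are unimodal. After averaging over the coins, the law of the learner's observations and the expected regret are unchanged. Hence some assignment satisfies (11).

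For the remaining parts, let $I$ consist of the first $n=\lfloor B/2\rfloor$ rounds of an epoch. We can *complete* the epoch in favor of any expert $h$ as follows. In the other $n'=B-n\ge n$ rounds, action $1$ pays $1$ and all other actions pay $0$. Expert $h$ recommends action $1$. Each $j\ne h$ puts probability $(n-R_j(I))/n'$ on action $1$ and the rest on action $2$.

After completion, every $j\ne h$ has epoch total $n$, and $h$ has at least $n$. The epoch is therefore unimodal with peak $h$. The regret against $h$ does not decrease in the added rounds.

(iii) Let all rewards before the last epoch be zero, and take $I$ in the last epoch and $b'=b$. Complete each realization of $\mathcal D(\epsilon)$ on $I$ in favor of expert $1$. This gives noiseless instances with $i^*=1$. The learner's behavior during $I$ does not depend on the completion, so averaging yields $\mathbb E_0\mathrm{Regret}_1(I)\le b$. Now take $i$ from (11), and complete each realization of $\mathcal D(\epsilon,i,\Delta)$ in favor of $i$. One of these instances has at least the average regret.

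(iv) Take $b'=b/L=bB/T$ and use $\mathcal D(\epsilon)$ in all rounds. Every round has nonnegative expected regret against expert $1$. Hence the first half $I$ of some epoch satisfies $\mathbb E_0\mathrm{Regret}_1(I)\le b'$. Take $i$ from (11), use $\mathcal D(\epsilon,i,\Delta)$ on $I$, complete the epoch in favor of $i$, and let all later rewards be zero. The peak moves once, from $1$ to $i$, and (11) gives the claim. ∎

*Proof of Corollary 3.* (a) Let one uniformly chosen action pay $1$ in each round, and let the other pay $0$. One expert, chosen uniformly from $[2MT]$, always recommends the paying action. All others give uniform advice. Every realization satisfies Assumption 1.

By any given round, the learner has queried the hidden expert with probability at most $1/2$. Until then, it earns $1/2$ per round in expectation. Its expected regret is thus at least $T/4$, while $i^*=\tilde{\mathcal O}(T^{\alpha+1})$. This gives $\beta\ge1/(\alpha+1)$.

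With doubling epochs, the last epoch has length at least $T/2$. Apply Theorem 3(iii) with $b=\tilde{\mathcal O}(\sqrt T)$ and $N=\lceil f\max\{3000,b\}\rceil$. The regret is $\Omega(T)$ while $i^*=\tilde{\mathcal O}(T^{\alpha+1/2})$. This gives $\beta\ge2/(2\alpha+1)$.

(b) We may assume $B\ge2$. Apply Theorem 3(iv) with $b=\tilde{\mathcal O}(\sqrt{K'T})$ and $N=\lceil f\max\{3000,Bb/T\}\rceil$. Some $i\le N+1$ has regret $\Omega(B)$ in one epoch. Since $K'f/M=\tilde{\mathcal O}(1)$, comparison with (8) gives $B^2=\tilde{\mathcal O}(K'T+Bb)$. Hence $B=\tilde{\mathcal O}(\sqrt{K'T})$. ∎

## VI. DISCUSSION

We have shown that unimodal experts with a forward-moving peak allow a learner to adapt to the index of the best expert at a polylogarithmic cost, when the epochs are short. Condition (2) describes the attainable guarantees, and each part of the structure is needed.

Two gaps remain. First, the threshold $\sqrt{K'T}$ is sharp for guarantees on all runs. If only the whole horizon matters, Theorem 3(iii) excludes (1) only for epochs longer than about $(K')^{1/4}T^{3/4}$, and we do not know what happens in between. Second, for $M>1$, Theorem 2 uses random advice whose means are unimodal. On noiseless instances, the exponent in Corollary 1 is still optimal, but the advice itself carries information about the rewards, so the finer bound (8) may be improvable. It would also be useful to implement RASP with memory proportional to $M$, since it currently keeps on the order of $MT$ agents.

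## APPENDIX

*Proof of Lemma 1.* The three bounds on $w$ and $\Lambda$ hold at the start of an epoch. Suppose that they have held up to the current round. Since $D_u^-\le\ell$,
$$\frac{\bar\lambda}8\sum_uw_uD_u^-(c)\le\frac{q_c\lambda_c}4\le\frac{w_c\lambda_c}2.$$
Together with $\Lambda\le2\bar\lambda$ and $w\ge q/2$, this proves (7). The total mass of $p$ is $1$ because $D_u^+$ and $D_u^-$ have equal mass.

The definitions give $\lambda_u\hat y_u\le1/\gamma$ and $\hat d_u\le1+1/\gamma\le2/\gamma$. Thus $\eta\hat g_u\le5/16$. By (7), $D_u^-(c)/p(c)\le8$, so $\hat g_u\ge-2$. Over at most $B$ rounds, each weight therefore remains at least $(1+2\eta)^{-B}q_u\ge q_u/2$.

For $s\le1/2$, we have $1/(1-s)\le1+2\max\{s,0\}$. Hence the increase of $w_u$ in one round is at most
$$2\eta w_u\big(\lambda_u\hat y_u+\bar\lambda\hat d_u/8\big).\tag{12}$$
Each of the three cases defining $\hat y_u$ contributes at most $1$ to $\sum_up(u)\hat y_u$. By (7),
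$$\sum_uw_u\lambda_u\hat y_u\le12\bar\lambda,\qquad\sum_uw_u\hat d_u\le2+16.$$
The increases in one round thus total at most $29\eta\bar\lambda\le\bar\lambda/B$. Over the epoch, they total at most $\bar\lambda\le1$. Since $\lambda_u\le1$, the bounds $\sum_uw_u\le2$ and $\Lambda\le2\bar\lambda$ persist. ∎

*Proof of Lemma 2.* Let $V(c,J)=\sum_uq_u\mathbf 1\{J\in\mathcal R(c,u)\}$, so that $V_J=\sum_c\ell(c)V(c,J)$. By Jensen's inequality, it suffices to prove the bound with $V(c,J)$ in place of $V_J$, for each fixed $c$.

Fix a level. Let $J_1,J_2,\dots$ be its cells to the right of the one containing $x_c$. Then
$$V(c,J_s)=\sum_{s'\ge s+2}q(J_{s'}).$$
Let $a_1,\dots,a_n$ be the masses of those $J_s$ for which $s$ has a given parity, and put $A_j=a_j+\dots+a_n$. These cells contribute at most
$$\sum_{j=1}^n\frac{a_j}{A_j}\le1+\sum_{j<n}\ln\frac{A_j}{A_{j+1}}\le1+\ln(T|\mathcal U|),$$
because $A_1\le1$ and every agent has mass at least $1/(T|\mathcal U|)$.

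The same bound holds for the other parity and for the cells on the left. The cell containing $x_c$ contributes $1$. Summing over the $H$ levels proves the lemma. ∎

*Proof of Lemma 3.* Fix the history. Also fix the current rewards, advice, and sampled actions of all agents, which are independent of $c_t$. Let $r_u$ be the reward of the action of $u$, and let $\mathbb E'$ average over $c_t$ only. Put $\chi_u=\sum_cD_u^+(c)^2/p(c)$.

The mean $\mathbb E'\hat y_u$ equals $1$ if $p(S_u)<\gamma\lambda_u$, and equals $r_u$ otherwise. Similarly, $\mathbb E'\hat d_u$ is the sum $\sum_cD_u^+(c)r_c$ with $r_c$ replaced by $1$ whenever $p(c)<\gamma D_u^+(c)$. Both means are at most $1$, and
$$0\le\mathbb E'\hat y_u-r_u\le\frac{\gamma\lambda_u}{p(S_u)},\qquad\mathbb E'\hat y_u^2\le\frac1{p(S_u)},$$
$$0\le\mathbb E'\hat d_u-\sum_cD_u^+(c)r_c\le\gamma\chi_u,\qquad\mathbb E'\hat d_u^2\le2+2\chi_u.$$
The two subtracted terms in (5) are unbiased and together are at most $2$. Let $\sigma_u=\mathbb E_t[\lambda_u^2/p(S_u)]$. Since $\mathbb E_tr_u=y_u(t)$, we obtain
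$$0\le\mathbb E_t\hat g_u-g_u(t)\le4\eta(\sigma_u+\chi_u),\qquad\mathbb E_t\hat g_u^2\le C(1+\sigma_u+\chi_u).$$
This proves the first claim.

For $s\le1/2$, we have $1/(1-s)\le1+s+2s^2$. By (6), the conditional expected increase of $\sum_uw_u$ in round $t$ is therefore at most
$$C\eta^2\sum_uw_u(1+\sigma_u+\chi_u).\tag{13}$$

We first bound the contribution of the ramps. For every $u$, we have $D_u^+(c)\le2^{-k_c}\nu_{J_c}(c)$. By (7),
$$\sum_uw_u\chi_u\le16\sum_c2^{-k_c}\nu_{J_c}(c)=16H.$$

We next bound the contribution of the spikes. Let $\theta=G^2/(HK'T)\ge1$. Both $\lambda_u$ and $2^{-k_u}$ are at least $\lambda_u^2/\theta$. Write $J=J_u$ and sum (7) over $S_u$. Since $\bar\lambda\le1$,
$$p(S_u)\ge\frac{\nu_J(S_u)}{32}\big(\lambda_uq(J)+2^{-k_u}V_J\big)\ge\frac{\lambda_u^2\,\nu_J(S_u)}{32\theta}\big(q(J)+V_J\big).$$
Consequently,
$$\sigma_u\le\bar\sigma_u:=\frac{32\theta}{q(J)+V_J}\,\mathbb E_t\frac1{\nu_J(S_u)}.$$
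The number $\bar\sigma_u$ depends only on $q$ and the distribution of round $t$. It is therefore determined at the start of the epoch.

Each cell has at most $K'$ classes, so $\sum_{u\in J}q_u/\nu_J(S_u)\le K'q(J)$. Lemma 2 now gives
$$\sum_uq_u\bar\sigma_u\le C\theta K'H\Gamma.$$
By (12) and the bounds $\mathbb E_t\hat y_u\le1$ and $\mathbb E_t\hat d_u\le1$, the expectation of $w_u$ given the start of the epoch is at most $(1+9\eta/4)^Bq_u\le2q_u$.

Thus, given the start of the epoch, (13) has expectation at most $C\eta^2\theta K'H\Gamma$. Since $\eta^2\theta K'H=1/(900T)$, summing over the epoch proves the second claim. ∎

*Proof of Lemma 4.* Let $J\in\mathcal R(c,u)$. A whole cell of length $2^{-k_u}$ separates $J$ from $J_u$, and $|x_u-z_l|\le2^{-k_u}$. Hence every point of $J$ lies between $x_c$ and $z_l$. By Assumption 1, every agent $v\in J$ satisfies
$$\sum_{t\in\mathcal T_l}y_v(t)\ge\sum_{t\in\mathcal T_l}y_c(t).$$
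The measure $\bar\lambda(D_u^+-D_u^-)$ is fixed during the epoch and is a nonnegative combination of the measures $\nu_J-\mathbf e_c$. The ramp terms of $g_u(t)$ therefore have a nonnegative sum over the epoch. ∎

*Proof of Proposition 1.* Fix an agent $u$ and a run $\mathcal T$, and let $\Pi=\prod_{t\in\mathcal T}(1-\eta\hat g_u(t))$. Each factor is positive. By Lemma 3, its conditional mean is at most $e^{-\eta g_u(t)}$, and $g_u(t)$ is determined by the history. Lemma 3 thus gives
$$\mathbb E\Big[\Pi\exp\Big(\eta\sum_{t\in\mathcal T}g_u(t)\Big)\Big]\le1,\qquad\mathbb E\prod_{l:\,\mathcal T_l\subseteq\mathcal T}Z_l\le e^{C\Gamma}.$$
There are at most $T^2$ runs and $4MT$ agents. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, all of them satisfy
$$\eta\sum_{t\in\mathcal T}g_u(t)\le\ln\frac1\Pi+C\Gamma,\qquad\sum_{l:\,\mathcal T_l\subseteq\mathcal T}\ln Z_l\le C\Gamma.$$

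Let $q^l$ be the vector $q$ at the start of epoch $l$. The weight of $u$ at the end of that epoch is at most $Z_lq_u^{l+1}/(1-1/T)$. Now $1/\Pi$ is the product, over the epochs of $\mathcal T$, of the ratios of final to initial weight. Telescoping yields
$$\frac1\Pi\le(1-1/T)^{-T}\,T|\mathcal U|\prod_{l:\,\mathcal T_l\subseteq\mathcal T}Z_l\le e^{C\Gamma}.$$
Hence $\sum_{t\in\mathcal T}g_u(t)\le CG\Gamma$. Part (i) follows from Lemma 4 and the identity $G/\lambda_u=\max\{B,\sqrt{HK'T2^{k_u}}\}$. Part (ii) holds with probability at least $1-\delta/2$ by the Azuma–Hoeffding inequality and a union bound over runs. ∎

*Proof of Lemma 5.* (i) The set $Q_t$ is chosen before the advice is seen. The number of queried experts $j\ge2$ that recommend a given action is therefore binomial, with mean at most $M/K$. A binomial variable $W$ satisfies $\mathbb P(W\ge x)\le2^{-x}$ for $x\ge6\,\mathbb EW$. Hence some action is recommended by more than $f$ of these experts with probability at most $1/(MT)$. This probability is zero if $f=M$.

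Round $t$ contributes at most $(f+M/K)\mathbf 1\{a(t)\ne1\}$ to $\sum_iX_i$, plus at most $M$ on the exceptional event. Since $M/K\le f$, the claim follows.

(ii) Compare the laws of the learner's observations up to the end of $I$. The advice has the same law in both instances. So does the observed reward if $a(t)=1$. It also does if $i\notin Q_t$, because $A_i(t)$ is then uniform and independent of what the learner has seen.

In the remaining rounds of $I$, the mean reward changes from $1/2$ to $1/2+x$, where $x=\Delta(\mathbf 1\{a(t)=A_i(t)\}-1/K)$. For $|x|\le1/4$, the Kullback–Leibler divergence between these Bernoulli laws is $-\frac12\ln(1-4x^2)\le3x^2$. By the chain rule, the total divergence is at most $3\Delta^2\mathbb E_0X_i\le0.003$. By Pinsker's inequality, the total variation distance is less than $0.04$.

Let $X_i'$ count the rounds of $I$ with $i\in Q_t$ and $a(t)=A_i(t)\ne1$. Since $X_i'\le\min\{X_i,n\}$,
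$$\mathbb E_iX_i'\le\frac n{1000}+0.04\,n\le\frac n{16}.$$
The learner's expected reward during $I$ is at most $n(1/2+\epsilon)+\Delta\,\mathbb E_iX_i'$. By (10), expert $i$ earns at least $n(1/2+\Delta/4)$. The difference is at least $\Delta n(1/4-1/16-1/16)=\Delta n/8$. ∎
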